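# Regression Versus White Noise in the Function Space of Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether noisy samples and Gaussian white noise are interchangeable when the unknown function lies in a ball of $\mathscr R\mathrm{BV}^2$, the function space of shallow ReLU networks on the unit ball of $\mathbb R^d$. We prove that the two models are asymptotically equivalent in the sense of Le Cam if and only if $d\le2$. For $d\ge3$ we determine, up to logarithmic factors, how much of each model can be simulated from the other. From $N$ random samples one can simulate white noise of sample size $N^{\frac{d+6}{2d+3}}$, and no more. From white noise of sample size $N$ one can simulate $N^{\frac{d+3}{2d}}$ random samples, and no more. For $d\ge4$ these exponents are different and smaller than one, and beyond them the deficiencies tend to their largest possible value. This happens although the minimax risk is $o(N^{-1/2})$ in every dimension, which is the condition under which equivalence holds for the classical Sobolev classes.

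## I. Introduction

A shallow ReLU network is a linear combination of neurons
$$\rho_{w,b}(x)=\max\{0,w^{\mathsf T}x-b\},\qquad w\in\mathbb S^{d-1},\ b\in\mathbb R .$$
Training a wide network of this kind with weight decay amounts to penalizing a seminorm $\mathscr R\mathrm{TV}^2$, the second-order total variation in the Radon domain. Parhi and Nowak [16] studied the model class
$$\mathcal F_C=\{f\in\mathscr R\mathrm{BV}^2(\mathbb B):\ \mathscr R\mathrm{TV}^2(f)\le C\}$$
on the unit ball $\mathbb B\subset\mathbb R^d$. Its minimax mean-squared error is $N^{-\frac{d+3}{2d+3}}$, up to logarithmic factors.

There are two standard ways to observe such a function. Let $P$ be the uniform distribution on $\mathbb B$. In the *regression experiment* $\mathsf R_N$ we observe
$$(x_i,y_i),\qquad y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,N,$$
where the $x_i\sim P$ and $\varepsilon_i\sim\mathcal N(0,1)$ are all independent. In the *white noise experiment* $\mathsf W_N$ we observe
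$$Y(g)=\langle f,g\rangle+N^{-1/2}W(g),\qquad g\in L^2(P),$$
where $W$ is standard Gaussian white noise on $L^2(P)$.

Results are often proved in one model and carried to the other by *asymptotic equivalence*. The lower bound for linear methods in [16, Appendix F] is obtained in this way. However, the equivalence theorems cited there require more than $d/2$ derivatives in $L^2$, and a neuron has fewer than $3/2$.

It is not obvious that this matters. For a Sobolev class, having more than $d/2$ derivatives is the same as having minimax risk $o(N^{-1/2})$, and $\mathcal F_C$ has the latter property for every $d$. The space $\mathscr R\mathrm{BV}^2$ separates the two conditions. We determine which one governs equivalence, and what is lost when equivalence fails.

Our contributions are the following.

1. We prove that $\mathsf R_N$ and $\mathsf W_N$ are asymptotically equivalent over $\mathcal F_C$ exactly when $d\le2$. For $d\ge3$ neither can simulate the other, and no deterministic choice of design points restores equivalence.
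2. For $d\ge3$ we construct simulations of $\mathsf W_n$ from $\mathsf R_N$ with $n\approx N^{\frac{d+6}{2d+3}}$, and of $\mathsf R_n$ from $\mathsf W_N$ with $n\approx N^{\frac{d+3}{2d}}$. Both improve polynomially on generating data from an estimate of $f$.
3. We show that both constructions are optimal up to logarithmic factors, among all randomized procedures.
4. We give a direct proof of the linear minimax lower bound of [16], which therefore remains valid.

### A. Related Work

Brown and Low [5] proved the equivalence of regression and white noise on an interval. Random designs were treated by Brown, Cai, Low and Zhang [4]. Reiß [18] obtained the multivariate result for periodic Sobolev classes of smoothness above $d/2$. Recent extensions cover spherical regressors [12] and additive models [11]. Our positive result for $d\le2$ is what this theory predicts, and its proof uses ideas from [18] and the localization argument of Nussbaum [15]. The new results are those for $d\ge3$.

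The closest negative result is that of Brown and Zhang [6], at smoothness $1/2$ on an interval; see also [10], [12]. These counterexamples use classes whose minimax risk is not $o(N^{-1/2})$. In density estimation, small densities are another source of nonequivalence [17]. The deficiency between different sample sizes of one model is studied in [14], [1]. We are not aware of earlier work that finds polynomial exchange rates between regression and white noise.

The metric entropy and Kolmogorov widths of balls in $\mathscr R\mathrm{BV}^2$ were determined by Siegel and Xu [19]. Our hard functions are sums of ridgelets, as in Candès [7]. Our test statistic is modeled on tracing attacks in data privacy [9]. Beck [2] showed that a rich family of test functions can obstruct the coupling of a sample with a Gaussian process, and a similar obstruction appears here. Our preliminary estimator is a relative of the Dantzig selector [8], and our coordinatewise Gaussianization is in the spirit of rejection kernels [3].

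### B. Roadmap

Section II fixes notation and Section III states the main theorems. Section IV describes the simulations. Section V derives the lower bounds from a single inequality. Section VI returns to linear methods. The longer proofs are in the appendices.

## II. Preliminaries & Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $|\cdot|$ for the Euclidean norm. We put $L=\log N$. The dimension $d$ and the radius $C>0$ are fixed, and constants in $\lesssim$ and $\asymp$ may depend on them. Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. Any other noise variance reduces to ours by rescaling $C$.

By [16, Lemma 2 and Remark 3], $\mathcal F_C$ consists of the functions
$$f=\int_{\mathbb S^{d-1}\times[-1,1]}\rho_{w,b}\,d\mu(w,b)+a,\qquad \|\mu\|_{\mathcal M}\le C,\quad a\text{ affine},\tag{1}$$
where $\|\mu\|_{\mathcal M}$ is the total variation norm. In particular, by Taylor's formula, a smooth ridge function $g(w^{\mathsf T}x)$ has seminorm at most $\int_{-1}^1|g''|$.

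For experiments $\mathsf E=(P_f)$ and $\mathsf F=(Q_f)$, the *deficiency* is
$$\delta(\mathsf E,\mathsf F)=\inf_{\mathcal K}\ \sup_{f\in\mathcal F_C}\ d_{\rm TV}(\mathcal KP_f,Q_f)\in[0,1],$$
where $\mathcal K$ ranges over Markov kernels. It is the error with which the *target* $\mathsf F$ can be simulated from the *source* $\mathsf E$ without knowledge of $f$. Two sequences of experiments are *asymptotically equivalent* if both deficiencies tend to zero.

We use three elementary properties shared by $\mathsf R$ and $\mathsf W$.

- *Shifting.* For known $g$, an invertible map turns data for $f$ into data for $f+g$.
- *Splitting.* The experiment of size $m+m'$ is equivalent to two independent experiments of sizes $m$ and $m'$. Hence the deficiency is nondecreasing in the size of the target.
- *Stability.* At size $m$, the laws for $f$ and $g$ are within total variation distance $\frac12\sqrt m\,\|f-g\|$, by Pinsker's inequality.

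## III. Regression vs. White Noise in $\mathscr R\mathrm{BV}^2$

**Theorem 1.** *The experiments $\mathsf R_N$ and $\mathsf W_N$ are asymptotically equivalent over $\mathcal F_C$ if and only if $d\le2$. For $d=3$ both deficiencies stay bounded away from zero. For $d\ge4$ both tend to one.*

The case $d\le2$ is proved in Appendix B. The other cases follow from Theorem 3 below. Define
$$\gamma_{\mathsf R}=\frac{d+6}{2d+3},\qquad \gamma_{\mathsf W}=\frac{d+3}{2d}.$$

**Theorem 2.** *Let $d\ge3$. Then*
$$\delta(\mathsf R_N,\mathsf W_n)\to0\quad\text{if } n\le N^{\gamma_{\mathsf R}}/\log^3N,$$
$$\delta(\mathsf W_N,\mathsf R_n)\to0\quad\text{if } n\le N^{\gamma_{\mathsf W}}/\log^3N .$$

Neither exponent can be increased.

**Theorem 3.** *Let $d\ge4$. Then*
$$\delta(\mathsf R_N,\mathsf W_n)\to1\quad\text{if } n\ge N^{\gamma_{\mathsf R}}\log^3N,$$
$$\delta(\mathsf W_N,\mathsf R_n)\to1\quad\text{if } n\ge N^{\gamma_{\mathsf W}}\log^3N .$$
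*If $d=3$ and $n\ge cN$ for some fixed $c>0$, both deficiencies have a positive lower limit. The assertions about $\delta(\mathsf R_N,\mathsf W_n)$ also hold for every sequence of deterministic designs in $\mathbb B$.*

**Remark 4.** Generating data from a minimax estimate of $f$ works up to $n\approx N^{\frac{d+3}{2d+3}}$. For $d\ge4$,
$$\frac12<\frac{d+3}{2d+3}<\gamma_{\mathsf W}<\gamma_{\mathsf R}<1 .$$
When $d=6$, for example, the three exponents are $3/5$, $3/4$ and $4/5$. Thus samples imitate white noise better than white noise imitates samples. As $d\to\infty$, either conversion retains only about the square root of the sample size.

**Remark 5.** By the randomization criterion [13], $\delta$ is the largest gap between Bayes risks over decision problems with loss in $[0,1]$. So for $d\ge4$ there are problems whose risk tends to zero under $\mathsf W_N$ and to one under $\mathsf R_N$. There are also problems for which the reverse holds.

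## IV. Simulating One Experiment From the Other

For $0<h\le1$, partition $\mathbb B$ into the Voronoi cells $Q$ of a maximal $h$-separated subset. Each cell lies in a ball of radius $h$ and contains an open ball of radius $h/4$, so $P(Q)\asymp h^d$.

Let $V_h$ be the space of functions that are affine on each cell, and let $\Pi_h$ be the orthogonal projection onto $V_h$. Let $e_Q:\mathbb B\to\mathbb R^{d+1}$ list an orthonormal basis of the elements of $V_h$ supported on $Q$. Equivalence of norms on affine functions, applied on the two balls, gives
$$|e_Q(x)|^2\lesssim h^{-d}.\tag{2}$$

The function $g_{h,w,b}=(I-\Pi_h)\rho_{w,b}$ vanishes on cells that miss the hyperplane $w^{\mathsf T}x=b$. The other cells have total mass $O(h)$, and on each of them $\rho_{w,b}$ is within $h$ of a constant. Therefore
$$\|g_{h,w,b}\|_\infty\lesssim h,\qquad \|g_{h,w,b}\|\lesssim h^{3/2}.\tag{3}$$
By (1), every $r\in\mathcal F_{2C}$ then satisfies
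$$\|r-\Pi_hr\|_\infty\lesssim h,\qquad\|r-\Pi_hr\|\lesssim h^{3/2},\tag{4}$$
$$\|r-\Pi_hr\|^2=\langle r,r-\Pi_hr\rangle\le2C\sup_{w,b}|\langle r,g_{h,w,b}\rangle|.\tag{5}$$

Inequality (5) allows a nonlinear estimator to remove most of the fine-scale energy of $f$.

**Lemma 6.** *Let $N^{-1/2}\le s\le1$ and $N/3\le m\le N$. In each of $\mathsf R_m$ and $\mathsf W_m$ there is an estimator $\hat f\in\mathcal F_C$ such that, with probability $1-o(1)$ uniformly over $f\in\mathcal F_C$, the residual $r=f-\hat f$ satisfies*
$$\|r-\Pi_sr\|^2\lesssim s^{3/2}\sqrt{L/N},\qquad \|r\|^2\lesssim(L/N)^{\frac{d+3}{2d+3}},\qquad\|r\|_\infty\lesssim(L/N)^{\frac1{d+2}}.$$

The proof is in Appendix A. Both simulations spend half of the data on $\hat f$ and use the other half to produce data for $\Pi_sr$. By stability, this suffices when
$$n\,s^{3/2}\sqrt{L/N}\to0.\tag{6}$$

The two directions differ in the number of cells they can afford. A point value computed from $\mathsf W_N$ has variance about $s^{-d}/N$. This must not exceed one, so the number of cells is limited to about $N$.

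Starting from $\mathsf R_N$, we can use far more cells than samples. Each occupied cell reports its sample with a large weight, and the result is hidden in Gaussian noise. This works for up to about $N^2/n$ cells. Substituting the two cell counts into (6) gives $\gamma_{\mathsf W}$ and $\gamma_{\mathsf R}$. Appendix C contains the proof of Theorem 2.

## V. Ridgelets and Lower Bounds

Let $\psi$ be the $d$th derivative of a nonzero function in $C_c^\infty(-1,1)$. Let $\nu$ be the uniform distribution of $\theta=(w,b)$ on $\mathbb S^{d-1}\times[-\frac12,\frac12]$, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. For $0<s\le\frac14$ define
$$\psi_\theta(x)=c_b\,s^{-1/2}\psi\big((w^{\mathsf T}x-b)/s\big),$$
with $c_b>0$ chosen so that $\|\psi_\theta\|=1$.

**Lemma 7.** *With constants that depend only on $d$, including some $c_0>0$,*
$$\mathscr R\mathrm{TV}^2(\psi_\theta)\le c_0^{-1}s^{-3/2},\qquad\|\psi_\theta\|_\infty\lesssim s^{-1/2},\tag{7}$$
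$$\int\psi_\theta(x)^2d\nu\lesssim1,\qquad\int|\psi_\theta(x)-\psi_\theta(x')|^2d\nu\lesssim\frac{|x-x'|^2}{s^2},\tag{8}$$
$$\int\langle g,\psi_\theta\rangle^2d\nu\lesssim s^d\|g\|^2\qquad\text{for all } g\in L^2(P).\tag{9}$$

*Proof.* The density of $w^{\mathsf T}x$ is bounded above and below on $[-\frac34,\frac34]$, so $c_b\asymp1$. This gives (7), and integration in $b$ gives (8).

Extend $g$ by zero outside $\mathbb B$. The Fourier slice theorem and Plancherel's theorem in $b$ bound the left side of (9) by a constant times
$$\int_{\mathbb S^{d-1}}\int_{\mathbb R}s\,|\hat\psi(s\omega)|^2\,|\hat g(\omega w)|^2\,d\omega\,dw .$$
Since $|\hat\psi(\omega)|^2\lesssim\min\{1,|\omega|^{2d}\}\le|\omega|^{d-1}$, polar coordinates give (9). ∎

By (9), the ridgelet coefficients of white noise spread over about $s^{-d}$ dimensions. Those of $m$ samples can be described with roughly $m$ numbers. When $s^{-d}\gg m$, the two collections are nearly uncorrelated under any coupling. A faithful simulation, however, must correlate them, because it does not know which ridgelets make up $f$. The next proposition quantifies this conflict.

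We treat two cases together. In **Case I** the source is $\mathsf R_N$, with random or deterministic design, the target is $\mathsf W_n$, and $m=N$. In **Case II** the source is $\mathsf W_N$, the target is $\mathsf R_n$, and $m=n$.

**Proposition 8.** *Let $n\le N$, $A\ge e$, $\tau>0$ and $k\in\mathbb N$ depend on $N$. Define*
$$\ell=\log(AN/n),\qquad s^{-d}=m\ell e^{\ell},\qquad t=\tau\sqrt{kn/N}.$$
*Suppose that*
$$\tau\le1/\ell,\qquad k\tau\le c_0C\sqrt N s^{3/2},\qquad k\le\sqrt N,\qquad Ak/n\to0,\qquad ns\to\infty.\tag{10}$$
*If a sequence of kernels simulates the target with worst-case error $\delta_N$, then there are numbers $p=p_N\in[0,1]$ such that*
$$p\le\delta_N+KA^{-3}+o(1),\qquad (1-p)^2\le K\Big(A^{-1/2}+\frac{\sqrt p}{t}\Big)+o(1),\tag{11}$$
*where $K$ depends only on $d$.*

The proof is in Appendix D.

*Proof of Theorem 3.* Let $d\ge4$. Put $\gamma=\gamma_{\mathsf R}$ in Case I and $\gamma=\gamma_{\mathsf W}$ in Case II, so that $\frac12<\gamma<1$. By monotonicity we may take $n=\lceil N^\gamma L^3\rceil$. Choose
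$$A=L,\qquad \tau=1/\ell,\qquad k=\lfloor c_0C\ell\sqrt Ns^{3/2}\rfloor .$$
Then $\ell\asymp L$ and $s^{-d}\asymp L^2mN/n$. The quantity $ns^{3/2}/\sqrt N$ is of order $L^{3+3/(2d)}$ in Case I and $L^{3-3/d}$ in Case II. It follows that
$$N^{1-\gamma}\lesssim k\lesssim N^{1-\gamma}L^2,\qquad s\gtrsim N^{-1/3},\qquad t^2\gtrsim L .$$
Thus (10) holds. Now (11) forces $p\to1$, and hence $\delta_N\to1$.

Let $d=3$. We may take $n=\lceil cN\rceil$ with $c\le1$. Fix a large constant $A$ and choose
$$k=1,\qquad \tau^2=\frac{c\,c_0^2C^2}{A\log(A/c)} .$$
Since $s^{-3}\le N(A/c)\log(A/c)$, condition (10) holds. Also $t^2\ge c\tau^2$. If $KA^{-1/2}\le\frac18$, then (11) gives
$$\liminf\delta_N\ge\min\Big\{\frac12,\frac{c\tau^2}{64K^2}\Big\}-KA^{-3}.$$
The right side is positive for large $A$. ∎

## VI. Linear Methods Revisited

Theorem 1 shows that, for $d\ge3$, asymptotic equivalence over $\mathcal F_C$ is not available for transferring lower bounds to regression. The conclusion of [16, Theorem 18] is nevertheless correct.

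**Proposition 9.** *For any $d\ge1$ and any design independent of the noise, every linear estimator has worst-case risk $R=\sup_{f\in\mathcal F_C}\mathbb E\|\hat f-f\|^2\gtrsim N^{-3/(d+3)}$.*

*Proof.* Write $\hat f=\sum_iy_ih_i$, where the functions $h_i$ depend on the design. Taking $f=0$ gives $\mathbb E\sum_i\|h_i\|^2\le R$.

Let $a=c_0Cs^{3/2}$, and suppose that $R\le a^2/4$. Taking $f=a\psi_\theta$ gives $\mathbb E\langle\hat f,\psi_\theta\rangle\ge a/2$. By (8) and (9),
$$\frac12\le\mathbb E\sum_i\int\psi_\theta(x_i)\langle h_i,\psi_\theta\rangle\,d\nu\lesssim s^{d/2}\,\mathbb E\sum_i\|h_i\|\le\sqrt{s^dNR}.$$
So in all cases $R\gtrsim\min\{s^3,s^{-d}/N\}$. Take $s=N^{-1/(d+3)}$. ∎

## VII. Conclusion

Over balls of $\mathscr R\mathrm{BV}^2$, regression and white noise are asymptotically equivalent only in dimensions one and two. These are the dimensions in which the linear approximation rate $N^{-3/(2d)}$ from (4) is $o(N^{-1/2})$. In higher dimensions the fast nonlinear estimation rate does not restore equivalence, but it limits the loss. The sharp exchange exponents are $\frac{d+6}{2d+3}$ and $\frac{d+3}{2d}$.

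Several questions remain. We have not determined the logarithmic factors at the thresholds. The same comparison can be made for powers of the ReLU and for the function spaces of deep networks. It would also be useful to know whether a decision problem of practical interest separates the two models.

## Appendix A: Proof of Lemma 6

Let $h_1=(L/N)^{1/(2d+3)}$ and $h_2=(L/N)^{1/(d+2)}$. Let $\mathcal T$ consist of the following functions:

- the coordinates of all $e_Q$ at the scales $h_1$ and $h_2$;
- the functions $h^{-3/2}g_{h,w,b}$, for $h\in\{s,h_1\}$ and $(w,b)$ in a minimal $N^{-2}$-net of $\mathbb S^{d-1}\times[-1,1]$.

The size of $\mathcal T$ is polynomial in $N$. By (2) and (3), each $\varphi\in\mathcal T$ has $\|\varphi\|\lesssim1$ and $\|\varphi\|_\infty\lesssim\sqrt{N/L}$.

We first estimate all $\langle f,\varphi\rangle$, $\varphi\in\mathcal T$, to accuracy $K_1\sqrt{L/N}$ with probability $1-o(1)$, where $K_1$ is a constant. In $\mathsf W_m$, use $Y(\varphi)$ and a union bound.

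In $\mathsf R_m$, fit an affine function $\hat a$ by least squares to half of the sample. With $a$ as in (1), we have $\|f-a\|_\infty\le2C$. The empirical norm of $\hat a-a$ is at most that of $(y_i-a(x_i))_i$. The empirical Gram matrix of the affine functions converges to a nonsingular limit. Hence $\|f-\hat a\|_\infty\lesssim1$ with probability $1-o(1)$, uniformly in $f$.

Now estimate $\langle f,\varphi\rangle$ by $\langle\hat a,\varphi\rangle$ plus the average of $(y_i-\hat a(x_i))\varphi(x_i)$ over the other half. Bernstein's inequality and a union bound give simultaneous errors of order
$$\|\varphi\|\sqrt{L/N}+\|\varphi\|_\infty L/N\lesssim\sqrt{L/N}.$$

Fix a sequence that is dense in $\mathcal F_C$ for the uniform norm. Let $\hat f$ be its first element whose inner products match all the estimates to within $2K_1\sqrt{L/N}$, or zero if there is none. On the event above such an element exists, and
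$$|\langle r,\varphi\rangle|\lesssim\sqrt{L/N}\qquad\text{for all }\varphi\in\mathcal T.$$

By (2) and (4),
$$\|r\|_\infty\lesssim h_2^{-d/2}\sqrt{L/N}+h_2\asymp h_2 .$$
The map $(w,b)\mapsto g_{h,w,b}$ is Lipschitz into $L^2(P)$, uniformly in $h$. So for $h\in\{s,h_1\}$, inequality (5) gives
$$\|r-\Pi_hr\|^2\lesssim h^{3/2}\sqrt{L/N}+N^{-2}\lesssim h^{3/2}\sqrt{L/N}.$$
Finally, $\|r\|^2\lesssim h_1^{-d}L/N+h_1^{3/2}\sqrt{L/N}\asymp h_1^{d+3}$. ∎

## Appendix B: Proof of Theorem 1 for $d\le2$

Let $s=N^{-7/20}$ and $N/3\le m\le N$. We first prove that $\mathsf R_m$ and $\mathsf W_m$ are asymptotically equivalent over the functions $r\in\mathcal F_{2C}$ that satisfy the second bound of Lemma 6.

Since $Ns^3\to0$, stability and (4) allow us to replace $r$ by $\Pi_sr$ in both experiments. Let $e(x)$ be the vector of all the basis functions of $V_s$. Write $\Pi_sr=u^{\mathsf T}e$ and
$$M=m^{-1}\sum_ie(x_i)e(x_i)^{\mathsf T}.$$

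White noise is now equivalent to observing $\mathcal N(\sqrt m\,u,I)$ together with an independent design. Regression is equivalent to observing the design and $\mathcal N(\sqrt m\,M^{1/2}u,I)$. Indeed, given the design, regression and the latter model both have a sufficient statistic with law $\mathcal N(mMu,mM)$.

We have $|(M^{1/2}-I)u|\le|(M-I)u|$ and $\mathbb EM=I$. So the squared total variation distance between the two observations is at most
$$m\,\mathbb E|(M-I)u|^2\le\int|e|^2(u^{\mathsf T}e)^2\,dP\lesssim s^{-d}\|r\|^2\lesssim N^{7d/20}(L/N)^{\frac{d+3}{2d+3}}.$$
This tends to zero, because $\frac7{20}<\frac45$ and $\frac7{10}<\frac57$.

To pass to $\mathcal F_C$, split the data into two halves. Compute $\hat f$ from one half by Lemma 6 and subtract it from the other half. Apply the kernel just constructed to that half, and add $\hat f$ back. This converts one half into the other model with joint error $o(1)$, whichever model the retained half belongs to. Repeating the step with the halves exchanged converts all the data. The argument works in both directions. ∎

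## Appendix C: Proof of Theorem 2

By monotonicity we may take $n$ as large as the theorem allows. In each direction we choose a scale $s$ that satisfies (6), compute $\hat f$ from half of the data, and condition on the event of Lemma 6. After shifting, the remaining half has parameter $r$.

It is enough to simulate the target at parameter $\Pi_sr$ with error $o(1)$. Adding $\hat f$ then gives data for $\hat f+\Pi_sr$, whose law is within $o(1)$ of the law for $f$ by (6).

### A. From White Noise to Samples

Take $s^{-d}=N/L^2$. The left side of (6) is at most $L^{-3+3/d+1/2}$, which tends to zero.

Draw $x_1,\dots,x_n$ independently from $P$. Each cell has expected occupancy $O(1)$, so with probability $1-o(1)$ no cell contains more than $L$ points.

Let $Y'$ be the remaining half of the data, and put $\tilde r=\sum_QY'(e_Q)^{\mathsf T}e_Q$. Given the design, $(\tilde r(x_i))_i$ is Gaussian with mean $(\Pi_sr(x_i))_i$. Its covariance $\Sigma$ is known and block diagonal, with one block per cell. By (2), its entries are $O(s^{-d}/N)$. On the occupancy event, therefore, $\|\Sigma\|_{\rm op}\lesssim1/L$. Adding independent $\mathcal N(0,I-\Sigma)$ noise gives responses with exactly the required conditional law.

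### B. From Samples to White Noise

Take $s=N^{-3/(2d+3)}$. The left side of (6) is at most $L^{-5/2}$. Moreover,
$$Ns^d\le1,\qquad ns^{-d}/N^2\le L^{-3}.\tag{12}$$
We must generate independent vectors with laws $\mathcal N(a_Q,I_{d+1})$, where $a_Q=\sqrt n\,\langle r,e_Q\rangle$. The coordinates orthogonal to $V_s$ are then filled with pure noise.

Use a Poisson number of the remaining samples, with mean $N/4$. The chance of running out of samples is $o(1)$, so we may treat the cells as independent. Cell $Q$ is occupied with probability
$$q_Q=1-e^{-NP(Q)/4}\asymp NP(Q).$$
Let $B=L^{2/3}$. Set $U_Q=0$ if $Q$ is empty. Otherwise, with $(x,y)$ the first sample in $Q$, set
$$U_Q=\sqrt n\,\frac{P(Q)}{q_Q}\;y\,\mathbf 1\{|y|\le B\}\;e_Q(x).$$
Without the truncation, the mean of $U_Q$ would be $a_Q$. Since $\|r\|_\infty\le1$, the difference $\mathbb EU_Q-a_Q$ decays faster than every power of $N$. By (2) and (12), $B|U_Q|\lesssim L^{-3/2}B^2\to0$.

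Let $\phi$ be the standard Gaussian density on $\mathbb R^{d+1}$. For each cell, output a vector with density
$$\phi(v)\big(1+U_Q^{\mathsf T}v\,\mathbf 1\{|v|\le B\}\big).$$
The perturbation is odd and at most $\frac12$ in absolute value, so this is a probability density that is at least $\phi/2$. It is affine in $U_Q$, so the unconditional density is obtained by replacing $U_Q$ with $\mathbb EU_Q$. Its squared Hellinger distance from $\mathcal N(a_Q,I)$ is at most
$$2\int\Big(e^{a_Q^{\mathsf T}v-|a_Q|^2/2}-1-(\mathbb EU_Q)^{\mathsf T}v\,\mathbf 1\{|v|\le B\}\Big)^2\phi(v)\,dv\ \lesssim\ \big(e^{|a_Q|^2}-1-|a_Q|^2\big)+N^{-3}.$$

Squared Hellinger distance is subadditive over products, and there are $O(N^{3/2})$ cells. It remains to show that $\sum_Q|a_Q|^4\to0$. By Bessel's inequality and Lemma 6,
$$\sum_Q|a_Q|^4\lesssim\big(ns^d\|r\|_\infty^2\big)\big(n\|r\|^2\big)\lesssim N^{\frac{9-2d}{2d+3}-\frac2{d+2}} .$$
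The exponent is $-\frac1{15}$ for $d=3$ and $-\frac8{33}$ for $d=4$. For $d\ge5$ both of its terms are negative. ∎

## Appendix D: Proof of Proposition 8

In this appendix constants depend only on $d$. Put
$$\lambda=\tau\sqrt{n/N}\le1,\qquad\kappa=e^{-\ell/2}=\sqrt{m\ell s^d}=\sqrt{n/(AN)} .$$
Then $t=\lambda\sqrt k$ and $\tau\kappa=\lambda A^{-1/2}$. Let $T=\arctan$, which is odd, $1$-Lipschitz and bounded by $2$.

For a data set $X$ of size $M$, define its ridgelet coefficients by
$$Z_\theta(X)=M^{-1/2}\sum_iy_i\psi_\theta(x_i)\qquad\text{or}\qquad Z_\theta(X)=\sqrt M\,Y(\psi_\theta),$$
according to the model. We record $Y$ in a fixed orthonormal basis, and set $Y(\psi_\theta)=0$ when the defining series diverges.

Let $\omega_j=(\theta_j,\xi_j)$, $j=1,\dots,k$, be independent, where $\theta_j\sim\nu$ and $\xi_j$ is an independent uniform sign. Our prior is
$$f=\sum_{j=1}^kg_j,\qquad g_j=\tau N^{-1/2}\xi_j\psi_{\theta_j}.$$
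By (7) and (10), $f\in\mathcal F_C$. We write $X$ for the source data, $z'$ for the simulated target data, and $z$ for genuine target data. Expectation at $f=0$ is denoted by $\mathbb E_0$.

### A. Ridgelet Coefficients of Samples and of White Noise

**Lemma 10.** *For regression data $X$ of size $m$, there is a statistic $\tilde X$ taking $e^{O(m\ell)}$ values, and a function $\tilde Z\in L^2(\nu)$ determined by $\tilde X$, such that $\mathbb E_0\|Z(X)-\tilde Z\|_\nu^2\lesssim\kappa^8$.*

*Proof.* Let $\eta=\kappa^4$. Round $x_i$ to the nearest point $\tilde x_i$ of a minimal $\eta s$-net of $\mathbb B$. Round $y_i$ to the nearest point $\tilde y_i$ of $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. Let $\tilde X$ be the *unordered* multiset of rounded pairs, and let $\tilde Z=Z(\tilde X)$.

The number of possible pairs is $J\lesssim\eta^{-d-2}s^{-d}=m\ell e^{(2d+5)\ell}$. So the number of multisets is
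$$\binom{J+m-1}m\le\big(e(1+J/m)\big)^m=e^{O(m\ell)}.$$
At $f=0$, the terms $y_i\psi_\theta(x_i)-\tilde y_i\psi_\theta(\tilde x_i)$ are independent and centered, and $\mathbb E_0(y_i-\tilde y_i)^2\lesssim\eta^2$. By (8), the $\nu$-average of the variance of each term is $O(\eta^2)$. ∎

**Lemma 11.** *Let $H:\mathbb R\to\mathbb R$ be odd and Lipschitz, and let $\mathcal V\subset L^2(\nu)$ have $e^{O(m\ell)}$ elements. There is a random variable $R$ such that*
$$\Big|\int v(\theta)H(W(\psi_\theta))\,d\nu\Big|\le R\,\mathrm{Lip}(H)\,\|v\|_\nu\qquad\text{for all }v\in\mathcal V,$$
*with $\mathbb ER\lesssim\kappa$ and $\mathbb P(R>K_2\kappa)\le e^{-m}$ for a constant $K_2$.*

*Proof.* Each integral is centered, because $H$ is odd. By (9), replacing $W$ with $W+\langle h,\cdot\rangle$ changes it by at most a constant times
$$\mathrm{Lip}(H)\,\|v\|_\nu\,s^{d/2}\|h\|.\tag{13}$$
By Gaussian concentration, the integral is sub-Gaussian with parameter $O(\mathrm{Lip}(H)\|v\|_\nu s^{d/2})$. A union bound finishes the proof, since $\kappa^2=m\ell s^d$. ∎

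### B. Typical Targets Are Nearly Uncorrelated With the Source

Put $\Gamma_\theta=N^{-1}\sum_i\psi_\theta(x_i)^2$ in Case I, and $\Gamma_\theta=1$ in Case II. In the source, the likelihood ratio of the single ridgelet $\tau N^{-1/2}\xi\psi_\theta$ against zero is
$$\Lambda_{\theta,\xi}(X)=\exp\big(\tau\xi Z_\theta(X)-\tau^2\Gamma_\theta/2\big).$$
Define
$$D_\theta(X)=\tfrac12(\Lambda_{\theta,1}-\Lambda_{\theta,-1})=e^{-\tau^2\Gamma_\theta/2}\sinh(\tau Z_\theta(X)).$$

**Lemma 12.** *There is a measurable set $G$ of target data sets such that, under the prior, $\mathbb P(z\notin G)\lesssim A^{-3}+o(1)$, and*
$$\beta:=\mathbb E_0\sup_{\zeta\in G}\Big|\int D_\theta(X)\,T(Z_\theta(\zeta))\,d\nu\Big|\lesssim\lambda\big(A^{-1/2}+o(1)\big).$$

*Proof in Case I.* Consider first the random design, and abbreviate $Z_\theta=Z_\theta(X)$. Given the design, $Z_\theta\sim\mathcal N(0,\Gamma_\theta)$ at $f=0$. By (7) and (10), $\|\psi_\theta\|_\infty^2/N\to0$. Hence
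$$\mathbb E_0e^{\pm2Z_\theta}=\mathbb Ee^{2\Gamma_\theta}\le(1+4/N)^N\le e^4,\qquad\mathbb E(\Gamma_\theta-1)^2\lesssim(Ns)^{-1}.$$
In particular, $\mathbb E_0\cosh^2Z_\theta\lesssim1$ and $\mathbb E_0\sinh^2(\tau Z_\theta)\lesssim\tau^2$.

With $\tilde X$ from Lemma 10, let
$$v_{\tilde X}(\theta)=\mathbb E_0[\sinh(\tau Z_\theta)\mid\tilde X].$$
Then $\mathbb E_0\|v_{\tilde X}\|_\nu\lesssim\tau$. Let $Z^*$ be a conditionally independent copy of $Z$ given $\tilde X$. Both are close to $\tilde Z$ by Lemma 10. Jensen's inequality and Cauchy–Schwarz therefore give
$$\mathbb E_0\!\int|\sinh(\tau Z_\theta)-v_{\tilde X}(\theta)|\,d\nu\le\tau\,\mathbb E_0\!\int|Z_\theta-Z_\theta^*|\,(\cosh Z_\theta+\cosh Z^*_\theta)\,d\nu\lesssim\tau\kappa^4 .$$

Let $\mathcal V$ be the set of possible functions $v_{\tilde X}$, and define
$$G=\Big\{\zeta:\ \Big|\int v(\theta)\,T(Z_\theta(\zeta))\,d\nu\Big|\le K_3\kappa\|v\|_\nu\ \text{ for all }v\in\mathcal V\Big\}.$$
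Genuine data satisfy $Z_\theta(z)=W(\psi_\theta)+\langle\sqrt nf,\psi_\theta\rangle$, and $\|\sqrt nf\|\le\lambda k\le\sqrt{m\ell}$. By Lemma 11 and (13), $\mathbb P(z\notin G)\le e^{-N}$ for a suitable constant $K_3$.

In the definition of $\beta$, replace $\Gamma_\theta$ by $1$, and then replace $\sinh(\tau Z_\theta)$ by $v_{\tilde X}(\theta)$. The preceding bounds give
$$\beta\lesssim\tau(Ns)^{-1/2}+\tau\kappa^4+\tau\kappa\lesssim\lambda\big((ns)^{-1/2}+A^{-1/2}\big).$$

Now consider a deterministic design. By (8), $\int\Gamma_\theta\,d\nu\lesssim1$. So $\Gamma_\theta\lesssim1$ on a set of $\nu$-measure at least $\frac12$. Throughout this appendix, replace $\nu$ by its conditional law on that set. This at most doubles the constants in (8) and (9), and the moment bounds for $Z_\theta$ still hold. The factor $e^{-\tau^2\Gamma_\theta/2}\le1$ is now deterministic, and we include it in $v_{\tilde X}$. The same argument applies, with no need to replace $\Gamma_\theta$ by $1$.

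*Proof in Case II.* Let $\mathcal Z$ be the set of possible functions $\tilde Z$ in Lemma 10, and define
$$G=\Big\{\zeta:\ \min_{u\in\mathcal Z}\|Z(\zeta)-u\|_\nu\le\kappa\Big\}.$$
For genuine data, $Z_\theta(z)$ is a pure-noise term plus $n^{-1/2}\sum_if(x_i)\psi_\theta(x_i)$. Lemma 10 applies to the first term. By (8) and (9), the expected squared $L^2(\nu)$-norm of the second is at most a constant times
$$(ns^d+1)\,\mathbb E\|f\|^2\lesssim k/N.$$
Markov's inequality gives
$$\mathbb P(z\notin G)\lesssim\kappa^{-2}(\kappa^8+k/N)\le A^{-3}+Ak/n .$$

At $f=0$ the source has $Z_\theta(X)=W_\theta:=W(\psi_\theta)$, a standard Gaussian variable. Let $H(x)=\sinh(\tau x)$ for $|x|\le1/\tau$, extended continuously by constants. Then $\mathrm{Lip}(H)\le2\tau$. Since $\tau\le1/\ell$,
$$\mathbb E|\sinh(\tau W_\theta)-H(W_\theta)|\lesssim e^{-1/(4\tau^2)}\lesssim\tau e^{-1/\tau}\le\tau\kappa .$$
For every $\zeta\in G$, the absolute value in the definition of $\beta$ is at most
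$$\kappa\|\sinh(\tau W_\cdot)\|_\nu+2\int|\sinh(\tau W_\theta)-H(W_\theta)|\,d\nu+\max_{u\in\mathcal Z}\Big|\int T(u(\theta))H(W_\theta)\,d\nu\Big| .$$
Each term has expectation $O(\tau\kappa)$, the last by Lemma 11. ∎

### C. Comparing Simulated and Genuine Data

For each value of $\omega=(\omega_1,\dots,\omega_k)$, couple $z$ and $z'$ maximally. Let
$$E=\{z=z',\ z\in G\},\qquad p=\mathbb P(E^c).$$
The first inequality in (11) follows from Lemma 12. To prove the second, we bound $\mathbb E[S\mathbf 1_E]$ from both sides, where
$$S=\sum_{j=1}^k\xi_jT(Z_{\theta_j}(z)).$$
We use twice that a centered variable $M$ with $\mathbb EM^2\le4k$ satisfies
$$|\mathbb E[M\mathbf 1_E]|=|\mathbb E[M\mathbf 1_{E^c}]|\le2\sqrt{kp}.\tag{14}$$

*Upper bound.* On $E$ we have $S=\sum_jS_j$, where $S_j=\xi_jT(Z_{\theta_j}(z'))\mathbf 1_G(z')$.

Let $X^{(j)}$ be the source data shifted by $-\sum_{l\ne j}g_l$. The pair $(\omega_j,X^{(j)})$ follows the single-ridgelet model and is independent of $(\omega_l)_{l\neq j}$. Also, $z'$ is conditionally independent of $\omega$ given $X$. Let $\bar\Lambda$ be the prior average of $\Lambda_{\theta,\xi}$. Bayes' formula gives
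$$\mathbb E\big[S_j\mid X,z',(\omega_l)_{l\ne j}\big]=\frac{\mathbf 1_G(z')}{\bar\Lambda(X^{(j)})}\int D_\theta(X^{(j)})\,T(Z_\theta(z'))\,d\nu .$$
Bound the integral by its supremum over $G$. Since $\bar\Lambda$ is the density of $X^{(j)}$ with respect to the law at $f=0$, the expected absolute value of the right side is at most $\beta$.

By the tower property, $b_j=\mathbb E[S_j\mid z',\omega_1,\dots,\omega_{j-1}]$ satisfies $\mathbb E|b_j|\le\beta$. The variables $S_j-b_j$ are martingale differences with variance at most $4$. By (14),
$$\mathbb E[S\mathbf 1_E]\le k\beta+2\sqrt{kp}.\tag{15}$$

*Lower bound.* For genuine data,
$$Z_{\theta_j}(z)=w_j+\lambda\sum_l\xi_l\Gamma_{jl}.$$
Here $w_j$ is the noise contribution, with $\mathbb Ew_j^2=1$. The matrix $(\Gamma_{jl})$ is the Gram matrix of the $\psi_{\theta_j}$, taken in $L^2(P)$ in Case I and over the $n$ target design points in Case II. These variables are independent of the signs. By (7)–(9) and $s^d\le1/n$,
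$$\mathbb E(\Gamma_{jj}-1)^2\lesssim(ns)^{-1},\qquad\mathbb E\Gamma_{jl}^2\lesssim1/n\quad(j\ne l).$$

Let $S^\circ=\sum_j\xi_jT(w_j+\lambda\xi_j\Gamma_{jj})$. Since $T$ is $1$-Lipschitz and the signs are independent,
$$\mathbb E|S-S^\circ|\lesssim\lambda k\sqrt{k/n}=o(\lambda k).$$
With $T_j^\pm=T(w_j\pm\lambda\Gamma_{jj})$, we can write
$$S^\circ=\sum_j\frac{T_j^+-T_j^-}2+\sum_j\xi_j\frac{T_j^++T_j^-}2 .$$
The second sum satisfies (14). For the first sum, $T'(x)=1/(1+x^2)$ gives
$$\frac{T_j^+-T_j^-}2\ge\frac{\lambda\Gamma_{jj}}{1+(|w_j|+\Gamma_{jj})^2}.$$
The denominator has expectation at most $6$ for large $N$. By Cauchy–Schwarz,
$$\mathbb E\Big[\frac{T_j^+-T_j^-}2\,\mathbf 1_E\Big]\ge\frac\lambda6\Big(\mathbb E\big[\Gamma_{jj}^{1/2}\mathbf 1_E\big]\Big)^2\ge\frac\lambda6\big((1-p)^2-o(1)\big),$$
uniformly in $j$. Therefore
$$\mathbb E[S\mathbf 1_E]\ge\frac{\lambda k}6\big((1-p)^2-o(1)\big)-2\sqrt{kp}.\tag{16}$$

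Combining (15) and (16) and dividing by $\lambda k$ gives
$$\frac{(1-p)^2}6\le\frac\beta\lambda+\frac{4\sqrt p}t+o(1).$$
By Lemma 12, this is the second inequality in (11). ∎

## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the statistical complexity of sample amplification," *Ann. Statist.*, vol. 52, 2024.

[2] J. Beck, "Lower bounds on the approximation of the multivariate empirical process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

[3] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *Proc. COLT*, 2018.

[4] L. D. Brown, T. T. Cai, M. G. Low, and C.-H. Zhang, "Asymptotic equivalence theory for nonparametric regression with random design," *Ann. Statist.*, vol. 30, 2002.

[5] L. D. Brown and M. G. Low, "Asymptotic equivalence of nonparametric regression and white noise," *Ann. Statist.*, vol. 24, 1996.

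[6] L. D. Brown and C.-H. Zhang, "Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2," *Ann. Statist.*, vol. 26, 1998.

[7] E. J. Candès, "Ridgelets: Estimating with ridge functions," *Ann. Statist.*, vol. 31, 2003.

[8] E. J. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, 2007.

[9] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.

[10] S. Efromovich and A. Samarov, "Asymptotic equivalence of nonparametric regression and white noise model has its limits," *Statist. Probab. Lett.*, vol. 28, 1996.

[11] M. Jirak, A. Meister, and A. Rohde, "Asymptotic equivalence for nonparametric additive regression," arXiv:2602.10274, 2026.

[12] M. Kroll, "Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise," arXiv:2508.21656, 2025.

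[13] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[14] E. Mammen, "The statistical information contained in additional observations," *Ann. Statist.*, vol. 14, 1986.

[15] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Statist.*, vol. 24, 1996.

[16] R. Parhi and R. D. Nowak, "Near-minimax optimal estimation with shallow ReLU neural networks," *IEEE Trans. Inf. Theory*, vol. 69, 2023; arXiv:2109.08844.

[17] K. Ray and J. Schmidt-Hieber, "Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 55, 2019.

[18] M. Reiß, "Asymptotic equivalence for nonparametric regression with multivariate and random design," *Ann. Statist.*, vol. 36, 2008.

[19] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, vol. 24, 2024.
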